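# Sharp worst-case bounds for generalized and metric projection methods for the split equality problem in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split equality problem is studied for methods that access the two convex sets only through $N$ projections. All other computation is free, the linear operators have norm at most one, and a solution lies in the unit balls. In infinite-dimensional $L_p$ spaces with $2<p<\infty$, the best worst-case error obtainable from generalized projections is shown to be of order $N^{-1/2-1/p}$, even for randomized methods. Metric projections give the order $N^{-1}$. For $1<p<2$ the roles are reversed: metric projections give $N^{-3/2+1/p}$, while the generalized projections associated with $\phi_p$ give $N^{-1}$. The results for generalized projections also hold in Sobolev spaces. For $p\ge2$, the largest exponent that generalized projections guarantee in all $p$-uniformly convex and uniformly smooth spaces is $1/p$, with or without inertia.

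*Mathematics Subject Classification.* 47J25, 47H09, 46B20, 90C60.

*Key words and phrases.* Split equality problem, generalized projection, metric projection, $p$-uniformly convex space, lower bound.

## 1. Introduction

Let $E$ and $E_3$ be real Banach spaces, let $C,Q\subset E$ be closed and convex, and let $A,B:E\to E_3$ be bounded linear operators. The *split equality problem* (SEP) of Moudafi [13] is:

$$\text{find } x^*\in C,\ y^*\in Q\ \text{ with }\ Ax^*=By^*. \tag{1.1}$$

We measure the error of a pair $(x,y)$ by

$$\operatorname{err}(x,y)=\operatorname{dist}(x,C)+\operatorname{dist}(y,Q)+\|Ax-By\|. \tag{1.2}$$

In Hilbert spaces, averaged Douglas–Rachford iterates solve two-set feasibility problems with error $O(1/N)$ after $N$ projections (see Davis and Yin [5]). Lower bounds of this order for proximal and projection oracles are given in [18] and [20].

Outside Hilbert spaces there is a choice between the metric projection $P_C$ and the generalized projection $\Pi_C$ of Alber [1]. The latter is often preferred because it is quasi-$\phi$-nonexpansive. Rates for iterated projections onto subspaces, under regularity assumptions, were obtained by Bargetz and Medjic [3].

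In 2023, Chidume, Adam and Adamu [4] proposed inertial algorithms for split equality problems in $p$-uniformly convex and uniformly smooth spaces. Their aim was to cover $l_p$, $L_p$ and $W^{m,p}(\Omega)$ for $2<p<\infty$, which the results they extend had left out. Their algorithm for (1.1) accesses the sets through $\Pi_C$ and $\Pi_Q$. No rate is proved there.

This paper determines how fast any method built on these projections can be. For infinite-dimensional $L_p$ spaces, with $1/p+1/p'=1$, $\|A\|,\|B\|\le1$ and a solution in the unit balls, the optimal worst-case errors after $N$ projections have the following orders.

| | $1<p\le2$ | $2\le p<\infty$ |
|---|---|---|
| generalized projections | $N^{-1}$ | $N^{-1/2-1/p}$ |
| metric projections | $N^{-1/2-1/p'}$ | $N^{-1}$ |

So generalized projections lose the Hilbert space rate exactly in the range that [4] set out to cover. The lower bounds hold for randomized methods. In the first row they allow the projections associated with all the functionals $\phi_r$, $r>1$. The upper bound for $p\ge2$ uses only Alber's projection, and the one for $p<2$ uses the projection associated with $\phi_p$.

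**Remark 1.1.** To our knowledge, no lower bound larger than the Hilbertian order $1/N$ was known for either projection in $L_p$. The closest results concern other oracles. Guzmán and Nemirovski [10] treat gradient methods for smooth convex functions on $l_p$ balls, but their hard functions need not arise from projections onto a set. Dragomir, Taylor, d'Aspremont and Bolte [6] rule out acceleration of Bregman gradient methods when the Bregman function is chosen adversarially. Here the norm is fixed and classical.

**Remark 1.2.** The lower bound uses three known devices: a chain revealed one link at a time [15], the simplex example for linear minimization oracles [11], and random hidden directions protected by a margin [18]. The new ingredient is a convex set on which the flatness of an $l_p$-sum makes the generalized projection reveal only one vertex of the simplex per call.

The upper bounds combine the affine functions of projective splitting [8] with dual averaging [16]. The two rates $N^{-1}$ also use the Bellman function of Nazarov and Treil [14]. Special functions of two variables have related algorithmic uses in [9] and [17].

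## 2. Preliminaries

Throughout, $E$ is reflexive, strictly convex and smooth. For $r>1$, let $r'$ be the conjugate exponent and let $J_r$ be the gradient of $\|\cdot\|^r/r$. Put

$$\phi_r(x,u)=\|x\|^r-r\langle x,J_ru\rangle+(r-1)\|u\|^r,\qquad \Delta_r=\phi_r/r,$$

and write $J=J_2$, $\phi=\phi_2$. For a differentiable convex function $R$, put $\Delta_R(\zeta',\zeta)=R(\zeta')-R(\zeta)-\langle\zeta'-\zeta,\nabla R(\zeta)\rangle$. Expanding the definitions gives

$$\langle z'-x,J_rx-J_rz\rangle=\Delta_r(z',z)-\Delta_r(z',x)-\Delta_r(x,z). \tag{2.1}$$

**Definition 2.1.** Let $C\subset E$ be nonempty, closed and convex. The *generalized projection* $\Pi_C^ru$ is the minimizer of $\phi_r(\cdot,u)$ on $C$, and $\Pi_C=\Pi^2_C$. The *metric projection* $P_Cu$ is the point of $C$ nearest to $u$. For $x\in C$,

$$\begin{aligned}x=\Pi^r_Cu&\iff\langle c-x,J_ru-J_rx\rangle\le0\quad\forall c\in C,\\ x=P_Cu&\iff\langle c-x,J(u-x)\rangle\le0\quad\forall c\in C.\end{aligned} \tag{2.2}$$

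**Definition 2.2.** Let $E_3$ and $A,B$ with $\|A\|,\|B\|\le1$ be given. A pair $(C,Q)$ is *admissible* if (1.1) has a solution with $\|x^*\|,\|y^*\|\le1$.

A *generalized projection method* knows the spaces and the operators, but not the sets. It makes at most $N$ calls and then outputs a pair in $E\times E$. In each call it chooses $u\in E$, $r>1$ and one of the sets, and receives $\Pi^r_Cu$ or $\Pi^r_Qu$. Its choices and its output may depend in any way on earlier answers and on a random seed. Set

$$\mathcal G_N(E)=\sup_{E_3,A,B}\ \inf_{\text{methods}}\ \sup_{(C,Q)\text{ admissible}}\mathbb E\operatorname{err}.$$

*Metric projection methods* and $\mathcal M_N(E)$ are defined in the same way, with answers $P_Cu$ or $P_Qu$.

**Definition 2.3.** A space $(F,\|\cdot\|_0)$ is *finitely representable* in $E$ if, for every $\omega>0$, each finite-dimensional subspace of $F$ can be identified with a subspace of $E$ so that $\|\cdot\|_0\le\|\cdot\|\le(1+\omega)\|\cdot\|_0$.

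By Dvoretzky's theorem [7], $l_2$ is finitely representable in every infinite-dimensional Banach space.

A space is *$p$-uniformly convex* if its modulus of convexity is at least $c\epsilon^p$. It is *$s$-uniformly smooth* if its modulus of smoothness is at most $c\tau^s$.

**Lemma 2.1** ([12, Sections 1.e and 1.f], [19]). *Let $1<s\le2\le p<\infty$.*

1. *A space is $s$-uniformly smooth if and only if its dual is $s'$-uniformly convex.*
2. *A Banach lattice that is $s$-convex and $p$-concave with constants one is $s$-uniformly smooth and $p$-uniformly convex. This applies to $l_s\oplus_pl_s$, and to $L_r(\mu)$ for $s\le r\le p$.*
3. *In a smooth $p$-uniformly convex space, $\phi_p(x,z)\ge c\|x-z\|^p$ for some $c>0$.*

**Lemma 2.2.** *In a smooth $p$-uniformly convex space, $p\ge2$, there is $c>0$ such that $\phi(z+a,z)\ge c\min\{\|a\|^p,\|a\|^2\}$ for all $a$ and all $\|z\|\le1$.*

*Proof.* Put $x=z+a$, $\alpha=\|x\|$ and $\beta=\|z\|$. Then

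$$\phi_p(x,z)=\tfrac p2\beta^{p-2}\phi(x,z)+\big[\alpha^p-\tfrac p2\beta^{p-2}\alpha^2+(\tfrac p2-1)\beta^p\big].$$

By Taylor's formula at $\alpha=\beta$, the bracket is at most $\frac{p(p-1)}2\max\{\alpha,\beta\}^{p-2}(\alpha-\beta)^2$. Also $(\alpha-\beta)^2\le\phi(x,z)$. Hence $\phi_p(x,z)\le\frac{p^2}2(1+\|a\|)^{p-2}\phi(x,z)$, and Lemma 2.1(3) applies. □

**Lemma 2.3.** *Let $1<p\le2$ and $q=p'$. There are a constant $K$ and a convex $C^1$ function $f:\mathbb R^2\to[0,\infty)$ with*

$$f(z,w)\le K(|z|^p+|w|^q),\qquad |f_z|\le K|z|^{p-1},\qquad |f_w|\le K(|z|+|w|^{q-1}),$$

*such that, for all real $a,z,z',w,w'$,*

$$a(w'-w)\le\Delta_p(z+a,z)+\Delta_f\big((z',w'),(z,w)\big). \tag{2.3}$$

*Proof.* For $p=2$ take $f=w^2/2$. Let $p<2$. The function of Nazarov and Treil [14],

$$H(z,w)=\begin{cases}w^2|z|^{2-p},&|w|\le|z|^{p-1},\\[2pt] \frac2q|w|^q+(1-\frac2q)|z|^p,&|w|\ge|z|^{p-1},\end{cases}$$

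is $C^1$, as one checks by comparing values and first derivatives on the common boundary. Inside the first region its Hessian form at $(\dot z,\dot w)$ is at least

$$2|z|^{2-p}\dot w^2-4|\dot z\dot w|-|z|^{p-2}\dot z^2\ \ge\ |z|^{2-p}\dot w^2-5|z|^{p-2}\dot z^2.$$

Inside the second region, for $z\ne0$, it is at least $2(q-1)|w|^{q-2}\dot w^2\ge|z|^{2-p}\dot w^2$.

Thus $f_0=H+\frac5{p(p-1)}|z|^p$ has Hessian form at least $|z|^{2-p}\dot w^2$ off the curves $z=0$ and $|w|=|z|^{p-1}$. On the line $z=0$ it is convex, and every other line meets these curves in finitely many points. So $f_0$ is convex and, with $v=w'-w$,

$$\Delta_{f_0}\big((z',w'),(z,w)\big)\ge v^2\int_0^1(1-\tau)|z+\tau(z'-z)|^{2-p}\,d\tau\ge c|z|^{2-p}v^2.$$

The last step holds because $|z+\tau(z'-z)|\ge|z|/3$ throughout $[0,\frac14]$ or throughout $[\frac12,\frac34]$.

On the other hand, conjugation and Taylor's formula give

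$$\sup_a\,[av-\Delta_p(z+a,z)]=\Delta_q(J_pz+v,J_pz)\le c'(|z|^{2-p}v^2+|v|^q).$$

Since $\phi_q(w',w)\ge c|v|^q$, a large multiple of $f_0+|w|^q$ satisfies (2.3). The growth bounds follow from the formula for $H$. □

## 3. Main results

### 3.1. The lower bound

**Theorem 3.1.** *Let $1<s\le p<\infty$ and $N\ge1$.*

*(a) If $l_s\oplus_pl_s$ is finitely representable in $E$, then $\mathcal G_N(E)\ge10^{-3}N^{-1/p-1/s'}$.*

*(b) If $l_s\oplus_pl_s$ is finitely representable in $E^*$, then $\mathcal M_N(E)\ge10^{-3}N^{-1/p-1/s'}$.*

*Both bounds hold already for $E_3=E$ and $A=B=I$, with $Q$ a closed affine subspace known to the method.*

*Proof.* The proof has five steps. We take $n=N$ in case (a) and $n=N+1$ in case (b).

**Step 1.** We construct the sets. Put

$$h=n^{-1/s},\qquad\delta=\tfrac14n^{-1/p},\qquad\rho=\frac1{4n^2}.$$

Let $\mathcal I$ be the disjoint union of $\{0\}$ and blocks $\mathcal I_1,\dots,\mathcal I_{n+1}$ of a common size $d$, to be chosen later. On $V=\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal I}$ consider the norms

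$$|(a,b)|=(\|a\|_s^s+\|b\|_s^s)^{1/s},\qquad\|(a,b)\|_0=(h^p\|a\|_s^p+\delta^p\|b\|_s^p)^{1/p}.$$

Then $\|\cdot\|_0\le|\cdot|$, and $(V,\|\cdot\|_0)$ is isometric to a subspace of $l_s\oplus_pl_s$. Let $|\cdot|_*$ be the norm dual to $|\cdot|$.

Let $e_0\in\mathbb R^{\mathcal I}$ be the coordinate vector at $0$. For $j\ge1$, let $e_j$ be one of the $2d$ signed coordinate vectors of the block $\mathcal I_j$. Define

$$\begin{aligned}v_k&=(h^{-1}e_0+2e_1+\dots+2e_{k-1}+e_k,\ e_k),\qquad1\le k\le n,\\ v_{n+1}&=(h^{-1}e_0+2e_1+\dots+2e_n+h^{-1}e_{n+1},\ 0).\end{aligned}$$

With the decreasing radii $\rho_j=(n+1-j)\rho$, put

$$D_k=\operatorname{conv}\bigcup_{j=1}^k\{v_j+\rho_jy:|y|\le1\},\qquad1\le k\le n+1.$$

Every $x\in D_k$ can be written as

$$x=\sum_{j\le k}\lambda_jv_j+y,\qquad\lambda_j\ge0,\quad\sum_j\lambda_j=1,\quad|y|\le\frac1{4n}. \tag{3.1}$$

We have $\|v_{n+1}\|_0\le4$. For $x=(a,b)\in D_n$, (3.1) gives

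$$h\|a\|_s\ge\tfrac12,\qquad\|b\|_s\le2,\qquad\|x\|_0\le4. \tag{3.2}$$

**Step 2.** We show that a projection sees only one new ball. Call $\xi\in V^*$ *$\omega$-small at $j$* if its values at $(e_j,0)$ and $(0,e_j)$ have modulus at most $\omega|\xi|_*$.

**Claim.** *There is $\omega\in(0,1)$, depending only on $n,s,p$, with the following property. Let $\|\cdot\|$ be a smooth norm on $V$ with $\|\cdot\|_0\le\|\cdot\|\le(1+\omega)\|\cdot\|_0$. Let $k\le n$, $x\in D_k$, $\eta\in V^*$ and $\mu\ge0$. Put $\xi=\eta-\mu g$, where $g$ is the gradient of $\|\cdot\|$ at $x$. Suppose that $\eta$ is $\omega$-small at $k$ and that $\xi$ is $\omega$-small at every $j>k$. If $x$ maximizes $\xi$ on $D_k$, then $x$ maximizes $\xi$ on $D_{n+1}$.*

We may assume $|\xi|_*=1$. Let $\xi_1,\xi_2$ be the values of $\xi$ at $(e_k,0)$ and $(0,e_k)$, and define $\eta_i$ and $g_i$ likewise.

For $j>k$, the vector $v_j-v_k$ is $(e_k,-e_k)$ plus terms in later blocks whose coefficients have total modulus at most $3n$. Hence

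$$\langle v_j-v_k,\xi\rangle\le\xi_1-\xi_2+3n\omega.$$

Take $\omega\le\rho/(6n)$. If $\xi_1-\xi_2\le\rho/2$, then $\langle v_j,\xi\rangle+\rho_j\le\langle v_k,\xi\rangle+\rho_k\le\langle x,\xi\rangle$ for all $j>k$, which is the conclusion.

Suppose therefore that $\xi_1-\xi_2>\rho/2$. We derive a contradiction for small $\omega$. Below, constants depend only on $n,s,p$, and $o(1)$ refers to $\omega\to0$, uniformly in $d$ and in all other data.

Write $x=\sum_{j\le k}\lambda_j(v_j+\rho_jy_j)$ with $|y_j|\le1$. By maximality, whenever $\lambda_j>0$, the vector $y_j$ is the unique maximizer of $\xi$ on the unit ball of $|\cdot|$. Let $\alpha$ and $\beta$ be the coefficients of $e_k$ in the two components of $x=(a,b)$. With $\psi(t)=|t|^{s'-1}\operatorname{sgn}t$ and $\bar\rho=\sum_j\lambda_j\rho_j\ge\rho$, we get

$$\alpha=\lambda_k+\bar\rho\,\psi(\xi_1),\qquad\beta=\lambda_k+\bar\rho\,\psi(\xi_2). \tag{3.3}$$

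So $|\alpha|,|\beta|\le2$. Since $\psi$ is continuous and strictly increasing on $[-1,1]$, we also have $\alpha-\beta\ge\gamma$ for a constant $\gamma>0$.

Let $\chi(t)=|t|^{s-1}\operatorname{sgn}t$. The gradient $g^0$ of $\|\cdot\|_0$ at $x$ takes the values $\kappa_1\chi(\alpha)$ and $\kappa_2\chi(\beta)$ at $(e_k,0)$ and $(0,e_k)$, where

$$\kappa_1=\frac{h^p\|a\|_s^{p-s}}{\|x\|_0^{p-1}},\qquad\kappa_2=\frac{\delta^p\|b\|_s^{p-s}}{\|x\|_0^{p-1}}.$$

By (3.2) and the choice of $h$ and $\delta$,

$$h^p\|a\|_s^{p-s}\ge\frac{2^{-p}}n\ge\delta^p\|b\|_s^{p-s}.$$

Consequently, for a constant $c>0$,

$$\kappa_1\ge\kappa_2,\qquad\kappa_1\ge c,\qquad\kappa_2\ge c|\beta|^{p-s}. \tag{3.4}$$

The functionals $g/(1+\omega)$ and $g^0$ lie in the dual unit ball of $\|\cdot\|_0$. Testing on $x$ shows that their midpoint has norm at least $1/(1+\omega)$. Uniform convexity of $l_{s'}\oplus_{p'}l_{s'}$ therefore gives $g_1=\kappa_1\chi(\alpha)+o(1)$ and $g_2=\kappa_2\chi(\beta)+o(1)$.

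Next, $|g|_*\le2$, so $|\eta_i|\le\omega(1+2\mu)$. Thus $\rho/2<2\omega(1+2\mu)+4\mu$. For small $\omega$ this bounds $\mu$ below by a positive constant, and hence $\eta_i/\mu=o(1)$. We conclude that

$$\xi_1/\mu=-\kappa_1\chi(\alpha)+o(1),\qquad\xi_2/\mu=-\kappa_2\chi(\beta)+o(1). \tag{3.5}$$

If $\beta<0$, then $\xi_2<0$ by (3.3), and (3.4) and (3.5) give $|\beta|^{p-1}=o(1)$. In every case, then, $\beta_+=\max\{\beta,0\}$ equals $\beta+o(1)$. So $\alpha\ge\beta_++\gamma/2$ for small $\omega$.

But $\xi_1>\xi_2$, together with (3.4) and (3.5), gives $\chi(\alpha)\le\chi(\beta_+)+o(1)$. This is impossible, since $\chi$ is continuous and strictly increasing on $[0,2]$. The Claim is proved.

**Step 3.** We hide the vectors $e_j$. Fix $\omega$ as in the Claim, and then fix $d\ge8n^2\omega^{-s'}$. By Definition 2.3, identify $V$ with a subspace of $E$ in case (a), and of $E^*$ in case (b). The induced norm is smooth and satisfies the hypothesis of the Claim.

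Draw $e_1,\dots,e_{n+1}$ independently and uniformly. This will produce finitely many instances. By averaging over the seed, it suffices to bound the mean error of a deterministic method on them.

We shall *simulate* the method by answering its $k$th call to $C$ with the help of $D_k$ alone. If the simulated answers fit no instance, the method may be continued arbitrarily. The $k$th call will give functionals $\eta^k$ and $\xi^k$ as in the Claim. Here $\eta^k$ depends only on $e_1,\dots,e_{k-1}$, and $\xi^k$ only on $e_1,\dots,e_k$.

A fixed functional $\xi$ has at most $\omega^{-s'}$ coordinates of modulus greater than $\omega|\xi|_*$. So it fails to be $\omega$-small at $j$ with probability at most $\omega^{-s'}/d$. There are at most $2n^2$ smallness conditions in all. Hence the event $\mathcal E$ that all of them hold has probability at least $3/4$.

**Step 4.** We prove (a). Let

$$C=\tfrac18D_{n+1},\qquad Q=\{(a,0):a\in\mathbb R^{\mathcal I}\}.$$

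The point $v_{n+1}/8$ lies in $C\cap Q$ and has norm at most one, so the pair is admissible.

Answer the $k$th call $(u,r)$ by $x/8=\Pi^r_{D_k/8}u$. Take $\eta^k=(J_ru)|_V$ and $\mu=\|x/8\|^{r-1}$. By (2.2), $x$ maximizes $\xi^k=(J_ru-J_r(x/8))|_V$ on $D_k$. On $\mathcal E$, the Claim and (2.2) give $x/8=\Pi^r_Cu$. So on $\mathcal E$ the simulation is the true run.

The simulated output $(\hat x,\hat y)$ is independent of $e_{n+1}$. Let $C^+$ be the set of points $x/8\in C$ for which $x$ has a representation (3.1) with $\lambda_{n+1}\ge\frac12$. For such $x$, the coefficient of $e_{n+1}$ in the first component is at least $1/(4h)$. The sets $C^+$ for the choices $e_{n+1}$ and $-e_{n+1}$ are therefore at distance at least $1/16$. Hence $\operatorname{dist}(\hat x,C^+)\ge1/32$ with probability at least $1/2$.

Suppose this happens, and let $x/8=P_C\hat x$, with $x=(a,b)$. If $x/8\in C^+$, the error is at least $1/32$. Otherwise $\sum_{j\le n}\lambda_j\ge\frac12$ in (3.1), and Hölder's inequality gives

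$$\|b\|_s\ge\tfrac12n^{-1/s'}-\tfrac1{4n}\ge\tfrac14n^{-1/s'}.$$

Then

$$\operatorname{err}(\hat x,\hat y)\ge\operatorname{dist}(x/8,Q)\ge\frac{\delta\|b\|_s}8\ge\frac{N^{-1/p-1/s'}}{128}.$$

So the true error is at least $N^{-1/p-1/s'}/128$ with probability at least $\frac12-\frac14$. This proves (a).

**Step 5.** We prove (b). Now $V\subset E^*$. Put $\varepsilon=\delta n^{-1/s'}/3$, write $a_0$ for the coordinate of $a$ at $0$, and define

$$\begin{aligned}C_k&=\{c\in E:\langle c,v\rangle\le0\ \ \forall v\in D_k\},\qquad C=C_n,\\ Q&=\{y\in E:\langle y,(a,0)\rangle=\varepsilon ha_0\ \ \forall a\in\mathbb R^{\mathcal I}\}.\end{aligned}$$

Consider the functional $z(a,b)=\varepsilon ha_0-2\varepsilon\sum_{j=1}^nb\cdot e_j$ on $V$. It equals $-\varepsilon$ at $v_1,\dots,v_n$, and $|z|_*\le3\varepsilon n$. By (3.1) it is negative on $D_n$. Its norm with respect to $\|\cdot\|_0$ is at most $\varepsilon+2\varepsilon n^{1/s'}/\delta\le1$. By the Hahn–Banach theorem and reflexivity, it extends to a point of $C\cap Q$ of norm at most one. So the pair is admissible.

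Answer the $k$th call $u$ by $P_{C_k}u$, which we compute by Alber's decomposition [2]. Let $\zeta$ minimize $\frac12\|\zeta\|^2-\langle u,\zeta\rangle$ on the closed convex cone $[0,\infty)D_k$, and put $c=u-J^{-1}\zeta$. The optimality conditions say that $c\in C_k$ and $\langle c,\zeta\rangle=0$. Hence $c=P_{C_k}u$ by (2.2).

Take $\eta^k=u|_V$, $\xi^k=c|_V$ and $\mu=\|\zeta\|$. If $\zeta\ne0$, let $x\in D_k$ be a positive multiple of $\zeta$. If $\zeta=0$, let $x$ be any maximizer of $\xi^k$ on $D_k$. In both cases $\xi^k=\eta^k-\mu g$, and $x$ maximizes $\xi^k$ on $D_k$ with a nonpositive value. On $\mathcal E$ the Claim gives $c\in C$. Since $C\subset C_k$, it follows that $c=P_Cu$. So on $\mathcal E$ the simulation is again the true run.

Since $n=N+1$, the simulated output is independent of $e_n$. Thus $\langle\hat y,(0,e_n)\rangle\ge0$ with probability at least $1/2$. The vectors $v_n$ and $v_n-(0,e_n)$ have norm at most $8$. The first is nonpositive on $C$, and the second equals $\varepsilon$ on $Q$. In that event,

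$$\varepsilon-8\operatorname{dist}(\hat y,Q)\le\langle\hat y,v_n\rangle\le8\big(\|\hat x-\hat y\|+\operatorname{dist}(\hat x,C)\big).$$

So with probability at least $1/4$ the true error is at least $\varepsilon/8\ge N^{-1/p-1/s'}/192$. Here we used $n\le2N$ and $1/p+1/s'\le1$. This proves (b). □

### 3.2. Matching algorithms

**Theorem 3.2.** *The following bounds hold with constants $K$ independent of $N$.*

*(a) If $E$ is $p$-uniformly convex and $s$-uniformly smooth, $1<s\le2\le p$, then $\mathcal G_N(E)$ and $\mathcal M_N(E)$ are at most $KN^{-1/p-1/s'}$. For $\mathcal G_N$, the projections $\Pi_C$ and $\Pi_Q$ suffice.*

*(b) If $E$ is a closed subspace of $L_p(\mu)$, $1<p\le2$, then $\mathcal G_N(E)\le K/N$, using $\Pi^p_C$ and $\Pi^p_Q$.*

*(c) If $E=L_p(\mu)$, $2\le p<\infty$, then $\mathcal M_N(E)\le K/N$.*

*The methods are deterministic, and for $N\ge2$ their outputs lie in $C\times Q$.*

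*Proof.* For $N=1$, output $(0,0)$. Let $N\ge2$ and $n=\lfloor N/2\rfloor$.

Say that a uniformly convex and uniformly smooth space $Y$ *satisfies* $(r,t,\theta)$ if there is a convex, continuous, Gâteaux differentiable function $R:Y\times Y^*\to[0,\infty)$ such that $R\le\theta$ on the product of the unit balls, and

$$\langle a,w'-w\rangle\le t\Delta_r(z+a,z)+\Delta_R\big((z',w'),(z,w)\big)+\frac\theta n \tag{3.6}$$

for all $a\in Y$ and all $(z,w),(z',w')$ in that product. The proof has four steps.

**Step 1.** Suppose that $E$ is a closed subspace of a space $Y$ satisfying $(r,t,\theta)$. We show that $\mathcal G_N(E)\le(2t+4\theta)/n$.

Work in $Y\times Y$, with duality maps and projections acting on each component. Let

$$S=C\times Q,\qquad G=\{(x,y)\in E\times E:Ax=By\}.$$

Let $Z$ be the set of $(z,w)\in G\times G^\perp$ whose four components have norm at most one. Put

$$\mathcal R(z,w)=\sum_{i=1}^2\Big(\frac tr\|z^i\|^r+R(z^i,w^i)\Big).$$

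For $k=1,\dots,n$, compute

$$\begin{cases}(z_k,w_k)\in\operatorname{argmin}_ZF_k,\qquad F_k=\mathcal R-\sum_{j<k}\ell_j;\\ x_k=\Pi^r_SJ_r^{-1}(J_rz_k-w_k/t),\qquad b_k=t(J_rx_k-J_rz_k);\\ \ell_k(z,w)=\langle z-x_k,b_k\rangle+\langle x_k-z_k,w-w_k\rangle.\end{cases} \tag{3.7}$$

The output is $\bar x=\frac1n\sum_kx_k\in S$.

The minimum in the first line exists by weak compactness, and finding it needs no call. The second line needs two calls in $E$. Indeed, each component of $x_k$ minimizes $\|\cdot\|^r/r$ minus a linear functional, and only the restriction of that functional to $E$ matters. By (2.2),

$$\langle c-x_k,w_k+b_k\rangle\ge0\qquad\forall c\in S. \tag{3.8}$$

In each component, apply (2.1) to the first term of $\ell_k$, and apply (3.6) with $a=x_k-z_k$ to the second. This gives

$$\ell_k(z,w)\le\Delta_{\mathcal R}\big((z,w),(z_k,w_k)\big)+\frac{2\theta}n\qquad\text{on }Z. \tag{3.9}$$

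Since the $\ell_j$ are affine, optimality of $(z_k,w_k)$ gives $F_k\ge\min_ZF_k+\Delta_{\mathcal R}(\cdot,(z_k,w_k))$ on $Z$. Hence $\min_ZF_{k+1}\ge\min_ZF_k-2\theta/n$. As $F_1\ge0$, we obtain

$$\sum_{k=1}^n\ell_k\le\mathcal R+2\theta\le2t+4\theta\qquad\text{on }Z. \tag{3.10}$$

Let $z^*\in S\cap G$ be a solution with components in the unit ball. For $w\in G^\perp$, (3.8) gives

$$\ell_k(z^*,w)\ge\langle x_k,w_k\rangle+\langle x_k,w-w_k\rangle=\langle x_k,w\rangle.$$

For $\eta$ in the unit ball of $E_3^*$, let $w$ consist of norm-preserving extensions of $A^*\eta$ and $-B^*\eta$ to $Y$. Then $(z^*,w)\in Z$. Taking the supremum over $\eta$ in (3.10) gives $\|A\bar x^1-B\bar x^2\|\le(2t+4\theta)/n$.

**Step 2.** Suppose that $E^*$ satisfies $(r,t,\theta)$. We show that $\mathcal M_N(E)\le(2t+4\theta)/n$.

Define $S$, $G$ and $Z$ as above with $Y=E$, and let $J^*_r:E^*\to E$ be the duality map of $E^*$. Use

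$$\mathcal R(z,w)=\sum_{i=1}^2\Big(\frac tr\|w^i\|^r+R(w^i,z^i)\Big),$$

and replace the second line of (3.7) by

$$x_k=P_S(z_k-tJ_r^*w_k),\qquad x_k-z_k=t\big(J_r^*(w_k+b_k)-J_r^*w_k\big).$$

The second equation defines $b_k$. Each component of $w_k+b_k$ is a nonnegative multiple of the corresponding component of $J(x_k-z_k+tJ_r^*w_k)$. So (3.8) follows from (2.2). Moreover,

$$\ell_k(z,w)=\langle x_k-z_k,w-(w_k+b_k)\rangle+\langle z-z_k,b_k\rangle.$$

Apply (2.1) in $E^*$ to the first term, and (3.6) in $E^*$ with $a=b_k$ to the second. This gives (3.9), and the rest of Step 1 is unchanged.

**Step 3.** We prove (a). Put $t=n^{1/s-1/p}$ and $R(z,w)=Lt\|w\|^{s'}$, where $L\ge1$. By Lemma 2.1, $\Delta_R\ge cLt\|w'-w\|^{s'}$. Young's inequality gives

$$\langle a,w'-w\rangle-\Delta_R\le(cLt)^{1-s}\|a\|^s=(cL)^{1-s}\,t\,n^{-(p-s)/p}\|a\|^s.$$

Considering the ranges $\|a\|\le n^{-1/p}$, $n^{-1/p}\le\|a\|\le1$ and $\|a\|\ge1$ separately, we find

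$$n^{-(p-s)/p}\|a\|^s\le\frac1n+\min\{\|a\|^p,\|a\|^2\}.$$

By Lemma 2.2, $E$ satisfies $(2,t,Lt)$ for some $L$ independent of $n$. Since $t/n=n^{-1/p-1/s'}$, Step 1 gives the bound on $\mathcal G_N(E)$.

The dual $E^*$ is $s'$-uniformly convex and $p'$-uniformly smooth, and $1/p'-1/s'=1/s-1/p$. So the same argument applies to $E^*$, and Step 2 gives the bound on $\mathcal M_N(E)$.

**Step 4.** We prove (b) and (c). For $1<p\le2$, put $R(z,w)=\int f(z,w)\,d\mu$ on $L_p(\mu)\times L_{p'}(\mu)$, with $f$ from Lemma 2.3. The growth bounds make $R$ continuous, Gâteaux differentiable and bounded on the unit balls. Integrating (2.3) shows that $L_p(\mu)$ satisfies $(p,1,\theta)$, with $\theta$ depending only on $p$. Step 1 gives (b). Applying the same fact to the dual of $L_p(\mu)$, $p\ge2$, Step 2 gives (c). □

We give $W^{m,p}(\Omega)$, for $\Omega$ nonempty and open, the norm $(\sum_{|\alpha|\le m}\|D^\alpha u\|_p^p)^{1/p}$. The sign $\asymp$ denotes equality up to positive factors independent of $N$.

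**Corollary 3.1.** *Let $1<p<\infty$ and let $E$ be $l_p$ or any infinite-dimensional $L_p(\mu)$. Then*

$$\mathcal G_N(E)\asymp N^{-\min\{1,\ 1/2+1/p\}},\qquad\mathcal M_N(E)\asymp N^{-\min\{1,\ 1/2+1/p'\}}.$$

*The first relation also holds for $E=W^{m,p}(\Omega)$.*

*Proof.* Each of these spaces is isometric to a closed subspace of an $L_p$ space. So the upper bounds follow from Theorem 3.2 and Lemma 2.1(2).

Disjointly supported unit vectors span an isometric copy of $l_p=l_p\oplus_pl_p$ in each space. Theorem 3.1(a) with $s=p$ gives $\mathcal G_N(E)\ge10^{-3}/N$. By Dvoretzky's theorem in each summand, $l_2\oplus_pl_2$ is finitely representable in $E$. For $p\ge2$, Theorem 3.1(a) with $s=2$ gives $\mathcal G_N(E)\ge10^{-3}N^{-1/2-1/p}$.

For $E=L_p(\mu)$, the same two observations apply to $E^*=L_{p'}(\mu)$. Theorem 3.1(b), with $p'$ in place of $p$, gives the lower bounds for $\mathcal M_N(E)$. □

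In $L_4[0,1]$, for example, guaranteeing error $\epsilon$ takes on the order of $\epsilon^{-4/3}$ generalized projections, but only on the order of $\epsilon^{-1}$ metric projections.

## 4. Applications

### 4.1. The class of $p$-uniformly convex and uniformly smooth spaces

**Theorem 4.1.** *Let $2\le p<\infty$. Every $p$-uniformly convex and uniformly smooth space $E$ satisfies $\mathcal G_N(E)=O(N^{-1/p})$. For $1<s\le2$, the space $l_s\oplus_pl_s$ belongs to this class, and*

$$\mathcal G_N(l_s\oplus_pl_s)\asymp N^{-1/p-1/s'}.$$

*Hence no exponent larger than $1/p$ is valid for every space of the class.*

*Proof.* The second assertion follows from Lemma 2.1(2) and Theorems 3.1(a) and 3.2(a). Letting $s\to1$ gives the last one.

For the first, take $S$, $G$ and $z^*$ as in the proof of Theorem 3.2 and work in $E\oplus_2E$. Put $z_1=0$, $x_k=\Pi_Sz_k$ and $z_{k+1}=\Pi_Gx_k$. Each iteration takes two calls. By (2.1) and (2.2),

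$$\phi(z^*,z_{k+1})\le\phi(z^*,z_k)-\phi(x_k,z_k),\qquad\phi(z^*,z_1)\le2.$$

So $\|z_k\|\le3$ for all $k$. The index $k\le n$ that minimizes $\phi(x_k,z_k)$ satisfies $\phi(x_k,z_k)\le2/n$. Lemma 2.2, rescaled and applied to each component, gives $\|x_k-z_k\|=O(n^{-1/p})$. Since $x_k\in S$ and $z_k\in G$, the output $x_k$ has error $O(n^{-1/p})$. □

**Remark 4.1.** The space $l_2\oplus_pl_2$ is isomorphic to a Hilbert space. So the optimal exponent for generalized projections can change under an equivalent renorming.

### 4.2. Split equality variational inclusion problem

Let $M_1,M_2:E\to2^{E^*}$ be maximal monotone. One seeks $x^*\in M_1^{-1}(0)$ and $y^*\in M_2^{-1}(0)$ with $Ax^*=By^*$. The algorithm of [4, Theorem 4.2] uses the resolvents $T_i^\lambda=(J_p+\lambda M_i)^{-1}J_p$.

**Theorem 4.2.** *Let $2<p<\infty$, let $E$ be one of the spaces in Corollary 3.1, and let $A=B=I$. Consider a possibly randomized method that accesses $M_1,M_2$ through at most $N$ resolvent evaluations, with any parameters $\lambda>0$. There is a problem with a solution in the unit balls on which its output $(x,y)$ satisfies*

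$$\mathbb E\big(\|x-T_1^1x\|+\|y-T_2^1y\|+\|x-y\|\big)\ge10^{-3}N^{-1/2-1/p}.$$

*Proof.* Let $M_1$ and $M_2$ be the normal cone operators of the sets $C$ and $Q$ in Theorem 3.1(a), with $s=2$. By (2.2), their resolvents are $\Pi^p_C$ and $\Pi^p_Q$ for every $\lambda$. The displayed residual is therefore at least $\operatorname{err}(x,y)$, and Theorem 3.1(a) applies. □

## 5. Inertial and Krasnoselskii-type algorithms

Algorithms (4.16) and (5.17) of [4] use one value of $\Pi_C$ and one value of $\Pi_Q$ per iteration. Their inertial points and shrinking sets are computed from earlier answers. As long as their iterates are defined, they are methods in the sense of Definition 2.2.

Thus, in infinite-dimensional $L_p$ spaces and in $W^{m,p}(\Omega)$ with $p>2$, no rule for the inertial parameters, averaging parameters or step size gives them a worst-case error $o(N^{-1/2-1/p})$. In particular, the geometric speed mentioned in [4, Remark 6.5] cannot hold uniformly over admissible data. By Theorem 4.1, on the whole class of $p$-uniformly convex and uniformly smooth spaces, inertia cannot improve the exponent $1/p$ of plain alternating projections.

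**Remark 5.1.** These are worst-case statements about the error (1.2), and the hard instances depend on $N$. The upper bounds count projections only, and the auxiliary minimization in (3.7) may be expensive. For $1<p<2$, we have not determined whether Alber's projection alone, without $\Pi^p$, attains the order $1/N$ in $L_p$.
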